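# Ageing, relaxation and finite-size rounding in the spherical minority game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the spherical batch minority game of Galla, Coolen and Sherrington rigorously, for any initial condition independent of the strategies and without assuming a stationary state. With the number of agents $N$ sent to infinity first, we determine the long-time behaviour at every point of the phase diagram. The oscillating phase turns out to age, and its volatility relaxes as $(-1)^t t^{-3/4}$. The volatility relaxes exponentially in the two frozen phases, and as $t^{-3/2}$ or $t^{-2}$ on the phase boundaries. Off the discontinuous transition line, the $N$-agent volatility, and the correlation and response at any fixed lag, converge in probability uniformly over all times. On that line the limits of large $N$ and large time do not commute. In a window of width $N^{-2/3}$ around it the final state is random, and the probability of freezing follows the Tracy–Widom law.

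## 1. Introduction

The minority game (MG) [1] describes traders who gain by acting against the majority, and who learn from experience which of their strategies to trust. Its dynamics is usually studied with generating functionals [2]. These lead to a single-agent process with memory, which can rarely be solved beyond its first steps and its stationary states.

Galla, Coolen and Sherrington [3] introduced a spherical batch MG in which even the stationary volatility can be computed. Its parameters are the information ratio $\alpha$ and the radius $r$ of the sphere. They found an oscillating phase (O), a frozen phase (F), and an anomalous frozen phase (AF) with zero volatility. The O–AF transition is discontinuous. Their derivation is non-rigorous and assumes time-translation invariance. It also produces more stationary solutions than are observed, and the choice among them rests on physical arguments and simulations. They left open how the system relaxes and whether it ages.

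Later work treated a general time step, other spherical constraints, external bids and grand-canonical games [4–6], again through stationary solutions. To our knowledge the questions left in [3] have remained open. Rigorous mean-field limits over a bounded number of steps, such as [7], do not reach them.

The closest solved problem is the spherical two-spin glass. Cugliandolo and Dean [8] obtained its ageing by diagonalising the couplings, Ben Arous, Dembo and Guionnet [9] gave a rigorous treatment, and finite sizes were studied in [11]. In that model an external field interrupts ageing [10]. The MG has a random field of order one, but its discrete time allows an alternating mode, and we shall see that this mode ages despite the field.

In this paper we prove three results, all for initial conditions independent of the strategies.

1. The $N=\infty$ dynamics selects the phases predicted in [3]. We find how the volatility relaxes for all $(\alpha,r)$, and the ageing form of the correlation function in phase O (Theorem 1).
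2. Off the O–AF line, the $N=\infty$ dynamics describes the volatility and the fixed-lag order parameters of the finite game uniformly over all times (Theorem 2).
3. Near the O–AF line the final state of the finite game obeys a Tracy–Widom law. On the line the infinite game freezes, whereas about 17% of large finite games end up oscillating (Theorem 3).

Several ingredients are borrowed. We work in the spectral representation, as in [8, 9], and our ageing function is the zero-temperature one of [8]. The first of our two monotone quantities is the usual Lyapunov function of parallel dynamics with symmetric couplings [12]. The rule which selects the phase parallels the optimality condition for a quadratic function on a ball (see [13]). Tracy–Widom rounding is familiar for linear stability thresholds [14]. Here we must also show that the nonlinear dynamics follows the linear criterion.

## 2. Model Definitions

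There are $N$ agents and $p$ values of the public information, with $p/N\to\alpha\in(0,\infty)$. The strategy entries $R^\mu_{i1},R^\mu_{i2}$ are independent uniform signs. Put $\xi_i^\mu=\frac12(R^\mu_{i1}-R^\mu_{i2})$, $\omega_i^\mu=\frac12(R^\mu_{i1}+R^\mu_{i2})$ and
$$X_{i\mu}=\sqrt{2/N}\,\xi_i^\mu,\qquad y_\mu=\sqrt{2/N}\sum_i\omega_i^\mu .$$
The couplings and fields of [3] are $J=XX^T$ and $h=Xy$. We write $M=1-J$ and $b=-h$, and give $\mathbb R^N$ the inner product $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$. The game is
$$\rho_{t+1}q_{t+1}=Mq_t+b,\qquad \|q_t\|=r, \tag{1}$$
where $r>0$ and the constraint fixes $\rho_t=1+\lambda^N(t)\ge0$. If $Mq_t+b=0$ we set $q_{t+1}=q_t$. For each $N$ the starting point $q_0$ is an arbitrary deterministic point of the sphere. By conditioning, this covers any random start independent of the strategies.

The correlation function is $C^N_{tt'}=\langle q_t,q_{t'}\rangle$. The response is $G^N_{tt'}=N^{-1}\operatorname{tr}(\partial q_t/\partial\theta_{t'})$ at $\theta=0$, where $\theta_t$ is a field added to $Mq_t+b$. The volatility $\sigma^2_{N,t}$ is the variance over $\mu$ of the total bid $A^\mu_t=(y+X^Tq_t)_\mu/\sqrt2$. With $e=X(1,\dots,1)^T$,
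$$\sigma_{N,t}^2=\frac N{2p}\Big[\frac1N\sum_\mu y_\mu^2+r^2-\langle q_t,Mq_t\rangle-2\langle b,q_t\rangle\Big]-\frac{N^2}{2p^2}\Big[\frac1N\sum_\mu y_\mu+\langle e,q_t\rangle\Big]^2. \tag{2}$$

Limits in $N$ are in probability. The letter $K$ denotes positive constants which depend on $\alpha$ and $r$ and may change from one occurrence to the next. For sequences indexed by $t\ge0$ we write $(u*v)_t=\sum_{j\le t}u_jv_{t-j}$ and $\hat u(\zeta)=\sum_tu_t\zeta^t$. The notation $u_t\sim v_t$ means $u_t/v_t\to1$.

## 3. Macroscopic Dynamics

### 3.1. The Limit at Fixed Times

Let $a=2\sqrt\alpha+\alpha$ and $a'=2\sqrt\alpha-\alpha$, so that $|a'|<a$ and $a'\le1$. Define
$$\nu(dm)=\frac1{2\pi}\sqrt{(m+a)(a'-m)}\,dm\qquad\text{on }[-a,a'].$$
Let $\nu_0$ be $\nu(dm)/(1-m)$ plus an atom of mass $(1-\alpha)_+$ at $m=1$. This is the Marchenko–Pastur law in the variable $m$.

The entries of $\sqrt NX$ are i.i.d., bounded and symmetric, with variance one. We use the following standard facts.

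* The eigenvalue distribution of $M$ tends to $\nu_0$, and its smallest eigenvalue tends to $-a$. If $\alpha<1$, the smallest eigenvalue of $X^TX$ tends to $(1-\sqrt\alpha)^2$ [15].
* The spectral measure of $XX^T$, or of $X^TX$, at any deterministic unit vector has the same limit as the eigenvalue distribution of that matrix [16].

We define the *macroscopic system* to be the iteration (1) in the space $L^2(\nu_0)\oplus L^2(\nu)$, where $M$ is multiplication by $m$, $q_0=(r,0)$ and $b=(0,1)$. The first component of $q_t$ is a nonzero multiple of $m^t$, so all $\rho_t$ are positive. Its observables are $\lambda(t)=\rho_t-1$, $C_{tt'}=\langle q_t,q_{t'}\rangle$ and, for $\tau\ge1$,
$$G_{t+\tau,t}=\frac{\int m^{\tau-1}d\nu_0}{\rho_{t+1}\cdots\rho_{t+\tau}},\qquad 2\alpha\sigma_t^2=\alpha+r^2-\langle q_t,Mq_t\rangle-2\langle b,q_t\rangle .$$

**Lemma 1.** *Let $f$ be continuous and let $u,v\in\{q_0,b,e\}$ in the finite game. Then $\langle u,f(M)v\rangle$ tends to $r^2\int f\,d\nu_0$ if $u=v=q_0$, to $\int f\,d\nu$ if $u=v\in\{b,e\}$, and to zero for the mixed pairs. At fixed times, $\lambda^N,C^N,G^N,\sigma_N^2$ tend to $\lambda,C,G,\sigma^2$.*

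*Proof.* The cases $u=v=q_0$ and $u=v=e$ follow from the facts above.

Given $\xi$, the nonzero $\omega_i^\mu$ are independent signs. The $y_\mu$ are then independent and centred, with variance at most $2$ and fourth moment at most $12$. By Hoeffding's inequality their conditional variances tend to $1$ uniformly in $\mu$. Hence $\langle b,f(M)b\rangle$ has conditional mean $N^{-1}\operatorname{tr}Jf(M)+o(1)$ and conditional variance $O(1/N)$. Likewise $N^{-1}\sum y_\mu^2\to\alpha$ and $N^{-1}\sum y_\mu\to0$.

For any vector $u$ determined by $\xi$,
$$\mathbb E\big[|\langle u,b\rangle|^2\,\big|\,\xi\big]\le2\|J\|\,\|u\|^2/N. \tag{3}$$
This settles the mixed pairs containing $b$. For $\langle e,f(M)q_0\rangle$, multiply the columns of $X$ by independent signs. This preserves $M$ and the law of $X$, and over these signs the form has mean zero and variance $O(1/N)$.

Now $q_t$ is a combination of the vectors $M^jq_0$ and $M^jb$, with coefficients continuous in $\rho_1,\dots,\rho_t>0$. Induction on $t$ and (2) give the convergence of $\lambda^N$, $C^N$ and $\sigma^2_N$.

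Finally, let $\Pi_t$ project onto the orthogonal complement of $q_t$. The Jacobian $\partial q_{t+\tau}/\partial\theta_t$ is $\Pi_{t+\tau}M\cdots M\Pi_{t+1}$ divided by $\rho_{t+1}\cdots\rho_{t+\tau}$. Removing one projection is a rank-one change, so
$$\big|\rho_{t+1}\cdots\rho_{t+\tau}\,G^N_{t+\tau,t}-N^{-1}\operatorname{tr}M^{\tau-1}\big|\le\tau\|M\|^{\tau-1}/N. \tag{4}$$
This gives the convergence of $G^N$. ∎

### 3.2. Two Monotone Quantities

This subsection applies both to the finite game and to the macroscopic system. Take a number $\rho>0$ and a vector $s$ with $(\rho-M)s=b$, and put
$$U=M/\rho,\quad \Delta=r^2-\|s\|^2,\quad w_t=q_t-s,\quad z_t=\rho_1\cdots\rho_t/\rho^t,\quad W_t=z_tw_t .$$
Let $\delta_0=z_0=1$ and $\delta_t=z_t-z_{t-1}$. Equation (1) reads $(\rho_{t+1}/\rho)q_{t+1}=s+Uw_t$, which gives $W_{t+1}=UW_t-\delta_{t+1}s$. The update and the constraint therefore become
$$W_t=U^tq_0-\sum_{j\le t}\delta_jU^{t-j}s, \tag{5}$$
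$$\|w_t\|^2+2\langle s,w_t\rangle=\Delta. \tag{6}$$
Our two quantities are
$$\Gamma_t=r^2\Big(1-\frac{\rho_{t+1}}\rho\Big)-\langle(1-U)s,w_t\rangle,\qquad V_t=\Delta z_t-\langle s,W_t\rangle=\tfrac12z_t\big(\Delta+\|w_t\|^2\big).$$
We write $E_0=V_0$ and $E_t=V_t-V_{t-1}$.

**Lemma 2.** *The sequence $\Gamma_t$ is non-increasing, and*
$$2\Gamma_t=\langle w_t,(1-U^2)w_t\rangle+r^2(1-\rho_{t+1}/\rho)^2, \tag{7}$$
$$E_{t+1}=-z_t\Gamma_t. \tag{8}$$

*Proof.* Up to an additive constant, $-\rho\Gamma_t$ equals
$$L_t=r^2\rho_{t+1}+\langle b,q_t\rangle=\langle q_{t+1},Mq_t\rangle+\langle b,q_t+q_{t+1}\rangle .$$
Since $M$ is symmetric,
$$L_t-L_{t-1}=\langle q_{t+1}-q_{t-1},Mq_t+b\rangle=\tfrac12\rho_{t+1}\|q_{t+1}-q_{t-1}\|^2\ge0 .$$

Put $\ell=\rho_{t+1}/\rho$. Subtracting $r^2\ell^2=\|s+Uw_t\|^2$ from $r^2=\|s+w_t\|^2$ gives
$$r^2(1-\ell^2)=2\langle(1-U)s,w_t\rangle+\langle w_t,(1-U^2)w_t\rangle,$$
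which is (7). For (8), subtract $V_t=z_t(r^2-\langle s,s+w_t\rangle)$ from $V_{t+1}=z_t(r^2\ell-\langle s,s+Uw_t\rangle)$. ∎

Let $P$ be the orthogonal projection onto $\ker(1-U)$, and write $u^\perp=u-Pu$ and $n=\|Pq_0\|$. We shall always have $Ps=0$, so that $PW_t=Pq_0$.

**Lemma 3.** *Suppose $Ps=0$, $\Delta>0$ and $n>0$, and let $q_\infty=s+\sqrt\Delta\,Pq_0/n$. Then*
$$V_t-n\sqrt\Delta=\tfrac12z_t\|q_t-q_\infty\|^2,\qquad \|q_t-q_\infty\|\le(1+4r/\sqrt\Delta)\|w_t^\perp\|. \tag{9}$$
*If also $\|U(1-P)\|<1$, then $q_t\to q_\infty$ exponentially fast.*

*Proof.* We have $Pq_t=Pw_t=Pq_0/z_t$, and so $z_t\ge n/r$. Expanding the square gives the identity. By (6), $|\Delta-n^2/z_t^2|\le4r\|w_t^\perp\|$, which gives the inequality.

If $\|U(1-P)\|<1$, then (7) and (9) bound $z_t\Gamma_t$ below by a fixed positive multiple of $V_t-n\sqrt\Delta$. By (8) this difference decays geometrically. ∎

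## 4. Analysis of the Long-Time Dynamics

### 4.1. Selection of the Stationary State

Throughout section 4 we work in the macroscopic system. For $v>a'$ let
$$g(v)=\int\frac{\nu(dm)}{v-m}=\tfrac12\Big(v+\alpha-\sqrt{(v+\alpha)^2-4\alpha}\Big).$$
The function $-g'(v)=\int(v-m)^{-2}d\nu$ is strictly decreasing. It equals $r^2$ at the point
$$\rho_F=-\alpha+\frac{\sqrt\alpha\,(2r^2+1)}{r\sqrt{r^2+1}}>a'.$$
From now on we take
$$\rho=\max\{a,\rho_F,1\},\qquad s=\big(0,(\rho-m)^{-1}\big). \tag{10}$$
Then $\|U\|\le1$. Also $\Delta=r^2+g'(\rho)\ge0$, with equality exactly when $\rho=\rho_F$.

We define the phases O, F and AF as the regions where the strict maximum in (10) is $a$, $\rho_F$ and $1$ respectively. Ties define the transition lines. They meet at the triple point $\alpha_c=3-2\sqrt2$, $r^*=\sqrt{\alpha_c/(1-\alpha_c)}$, and they are the lines found in [3]:

* O–AF: $\alpha=\alpha_c$, with $r>r^*$.
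* O–F: $\sqrt\alpha=(2r^2+1)/(2r\sqrt{r^2+1})-1$, with $r<r^*$.
* F–AF: $\alpha=r^2/(1+r^2)$, with $r<r^*$.

If $\rho>1$ then $P=0$. If $\rho=1$ then $\alpha\le\alpha_c$, $n^2=r^2(1-\alpha)$, $g(1)=\alpha$ and $\Delta=r^2-\alpha/(1-\alpha)$.

Set $c_1=\Delta$ in phase O and $c_1=0$ elsewhere, and let $c_0=r^2-c_1$. Define
$$2\alpha\sigma_\infty^2=\alpha+(1-\rho)r^2-g(\rho)+2\rho c_1 .$$
Expanding $\langle w_t,(\rho-M)w_t\rangle$ shows that
$$2\alpha(\sigma_t^2-\sigma_\infty^2)=\rho\big[\langle w_t,(1-U)w_t\rangle-2c_1\big]. \tag{11}$$

We state the outcome first, and then treat the regions in turn.

**Theorem 1.** *In the macroscopic system, for all $\alpha,r>0$ and fixed $\tau\ge1$, as $t\to\infty$,*
$$\lambda(t)\to\rho-1,\quad C_{t+\tau,t}\to c_0+(-1)^\tau c_1,\quad G_{t+\tau,t}\to\rho^{-\tau}\!\int m^{\tau-1}d\nu_0,\quad \sigma_t^2\to\sigma_\infty^2 .$$

*(i) In phase O the system ages. As $t,t'\to\infty$ in any manner,*
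$$C_{tt'}=c_0+(-1)^{t-t'}c_1\Big(\frac{2\sqrt{tt'}}{t+t'}\Big)^{3/2}+o(1). \tag{12}$$
*Moreover*
$$\sigma_t^2-\sigma_\infty^2\sim-\frac{c_1}\alpha\big(\lambda(t)+1-\rho\big)\sim K(-1)^tt^{-3/4}. \tag{13}$$

*(ii) On the O–AF and O–F lines, $\sigma_t^2-\sigma_\infty^2\sim Kt^{-3/2}$.*

*(iii) On the F–AF line and at the triple point,*
$$\lambda(t)\sim\frac1{2t},\qquad\sigma_t^2\sim\frac1{8(1-\alpha)^3\,t^2}.$$

*(iv) In phase F, $\sigma_t^2-\sigma_\infty^2=(\max\{1,a\}/\rho)^{2t+o(t)}$. In phase AF, $\sigma_t^2\to0$ exponentially fast.*

*Outside phase O the vector $q_t$ converges, so $C_{tt'}\to r^2$ as $t,t'\to\infty$.*

The limiting values are those predicted in [3]. For $\rho>1$ the integrated response is $\chi=g(\rho)/(\alpha-g(\rho))$, and
$$\sigma^2_\infty=\frac{1+c_0}{2(1+\chi)^2}+\frac{(1+\sqrt\alpha)^2c_1}{2\alpha}.$$
For $\rho=1$ we have $\chi=\infty$ and $\sigma_\infty^2=0$. The second oscillating solution found in [3] for $\alpha>4$ has $1+\lambda=-a'<a$, and the theorem rules it out.

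We need some estimates at the spectral edge. For $f\in L^1(\nu)$ continuous at $-a$, Laplace's method gives
$$\int f(m)(-m/a)^t\,d\nu=\big(Kf(-a)+o(1)\big)t^{-3/2}. \tag{14}$$
Put $\psi_t=(1+t)^{-3/4}$, $\phi_t=(1+t)^{-5/4}$ and $s'=(0,\rho(\rho-m)^{-2})$, so that $(1-U)s'=s$. For $u\in\{q_0^\perp,s,s'\}$,
$$\|U^tu\|\le K\psi_t,\qquad\|(1-U^2)^{1/2}U^tu\|\le K\phi_t. \tag{15}$$
The first bound follows from (14). The second follows from the first and from $\|(1-U^2)^{1/2}U^j\|\le(1+j)^{-1/2}$ with $j=\lfloor t/2\rfloor$.

The first component of $z_tq_t$ is $U^tq_0$. Hence
$$z_t\ge\|U^tq_0\|/r\ge\psi_t/K\qquad\text{if }\rho=\max\{1,a\}. \tag{16}$$
Finally, let $k_t=\langle s,U^ts\rangle=O(t^{-3/2})$. Since $\langle s,U^tq_0\rangle=0$, equation (5) gives
$$V=\Delta z+k*\delta,\qquad V_0=r^2. \tag{17}$$

**Lemma 4.** *We have $\Gamma_t\downarrow0$ and $\rho_t\to\rho$. The sequence $V_t$ is non-negative and non-increasing, and $\sum_{t\ge1}|E_t|\le r^2$.*

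*Proof.* By (7), $\Gamma_t\ge0$. Since $\Delta\ge0$, also $V_t\ge0$. The claims about $V$ and $E$ now follow from (8).

Suppose that $\inf\Gamma_t>0$. Then $\sum z_t<\infty$ by (8), which contradicts (16) if $\rho=\max\{1,a\}$. Otherwise $\Delta=0$. In that case $\delta$ is absolutely summable with sum zero, so (17) gives $\sum V_t=0$. This contradicts $V_0=r^2$. Hence $\Gamma_t\to0$, and (7) gives $\rho_t\to\rho$. ∎

This proves the limits of $\lambda$ and $G$. The limits of $C$ and $\sigma^2$ will follow from the remaining assertions of the theorem. To obtain rates we invert (17). In terms of generating functions it reads
$$\hat E=\Phi\,\hat\delta,\qquad\Phi(\zeta)=\Delta+(1-\zeta)\hat k(\zeta). \tag{18}$$

**Lemma 5.** *The Taylor coefficients $\kappa_t$ of $1/\hat k$ are $O(t^{-3/2})$, with sum $1/\hat k(1)>0$. If $\rho=a$ and $\Delta>0$, then $\Phi(-1)>0$ and the coefficients $\gamma_t$ of $1/\Phi$ satisfy $\gamma_t\sim-K(-1)^tt^{-3/2}$.*

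*Proof.* For $-1<u<1$ and $|\zeta|\le1$,
$$\operatorname{Re}\frac1{1-\zeta u}\ge\frac12,\qquad\operatorname{Re}\frac{1-\zeta}{1-\zeta u}\ge0 .$$
The second inequality follows from the maximum principle, since on the unit circle its left side is $(1+u)(1-\operatorname{Re}\zeta)/|1-\zeta u|^2$. Integrating against the spectral measure of $s$ gives $\operatorname{Re}\hat k\ge\|s\|^2/2$ and $\operatorname{Re}\Phi\ge\Delta$ on the closed unit disc.

If $\rho>a$, then $\hat k$ is analytic in a larger disc, and $\kappa_t$ decays exponentially. Let $\rho=a$. Since $|a'|<a$, the function $\hat k$ is analytic in a disc of radius greater than one, slit along $(-\infty,-1]$. With $v=\rho/\zeta$, partial fractions give
$$\hat k(\zeta)=v\,\frac{g(v)-g(\rho)-(v-\rho)g'(\rho)}{(v-\rho)^2}.$$
Hence $\hat k(\zeta)=\hat k(-1)-k'\sqrt{1+\zeta}+O(|1+\zeta|)$ near $-1$, for some constant $k'$.

The transfer theorem [17] states that a function analytic in such a slit disc, with such an expansion, has coefficients $(-1)^t\big(k'/(2\sqrt\pi)+o(1)\big)t^{-3/2}$. Comparison with (14) shows that $k'>0$. By continuity, $\hat k$ has no zeros in a slightly smaller slit disc, still of radius greater than one. The same holds for $\Phi$ when $\Delta>0$. The transfer theorem therefore applies to their reciprocals. The square-root term of $1/\Phi$ is $+2k'\sqrt{1+\zeta}/\Phi(-1)^2$, which gives the stated sign. ∎

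**Lemma 6.** *Suppose $\rho=a$ and $\delta_t=O(t^{-3/2})$. Then, for some $K_0>0$ and as $t,t'\to\infty$,*
$$\langle W_t^\perp,W_{t'}^\perp\rangle=\frac{K_0(-1)^{t+t'}}{(t+t')^{3/2}}+o(\psi_t\psi_{t'}),\qquad\langle W_t,(1-U)W_t\rangle\sim\frac{2K_0}{(2t)^{3/2}} .$$

*Proof.* Let $D=\hat\delta(-1)$. For fixed $j$, (14) gives $\|U^{t-j}s-(-1)^jU^ts\|=o(\psi_t)$. For all $j\le t/2$ this norm is at most $K\psi_t$. The terms of (5) with $j>t/2$ contribute $O(t^{-3/2}\sum_{j\le t}\psi_j)=O(t^{-5/4})$. By dominated convergence,
$$\|W_t^\perp-U^t(q_0^\perp-Ds)\|=o(\psi_t).$$
Both claims now follow from (14). The constant is positive because $q_0^\perp$ and $s$ lie in orthogonal summands of the space. ∎

### 4.2. The Oscillating Phase and the Discontinuous Transition

In phase O and on the O–AF line we have $\rho=a$ and $\Delta>0$. By (18), $\delta=\gamma*E$. We first show that $E$ decays faster than $\gamma$.

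Put $f_0=0$ and $f_{t+1}=z_t\sqrt{2\Gamma_t}$. By (7),
$$f_{t+1}^2=\langle W_t,(1-U^2)W_t\rangle+r^2\delta_{t+1}^2 .$$
Using (5) and (15), and then $|\gamma|\le K\phi$ and $\phi*\phi\le K\phi$, we obtain
$$f\le K\phi*|\delta|\le K\phi*|E| .$$
On the other hand $|E_{t+1}|=f_{t+1}\sqrt{\Gamma_t/2}$. By Lemma 4, for any $\eta>0$ we have $|E_j|\le\eta f_j$ for all but finitely many $j$. Therefore
$$f_t/\phi_t\le K_\eta+K\eta\max_{j\le t}f_j/\phi_j ,$$
with $K$ independent of $\eta$. Choosing $K\eta\le\frac12$ shows that $f_t=O(\phi_t)$. With (16) this yields
$$|E_{t+1}|=\frac{f_{t+1}^2}{2z_t}=O(t^{-7/4}),\qquad\Gamma_t=O(1/t). \tag{19}$$

We use an elementary rule, proved by splitting the sum at $t/2$. If $(-1)^tt^{3/2}u_t\to u_*$ and $(-1)^tt^{3/2}v_t\to v_*$, then
$$(-1)^tt^{3/2}(u*v)_t\to u_*\hat v(-1)+v_*\hat u(-1). \tag{20}$$
By Lemma 4, $E_t\le0$ for $t\ge1$ and $\sum_{t\ge1}|E_t|\le E_0$. Hence $\hat E(-1)\ge2|E_1|=2\Gamma_0$, which is positive by (7). Lemma 5, (19) and (20) now give
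$$\delta_t\sim-K(-1)^tt^{-3/2},\qquad D=\hat\delta(-1)=\hat E(-1)/\Phi(-1)>0. \tag{21}$$
In particular Lemma 6 applies.

*The O–AF line.* Here $z_t\ge n/r$ and $\delta$ is summable, so $z_t$ has a finite positive limit. Lemma 6 and (11) give $\sigma_t^2\sim Kt^{-3/2}$. By (9), $q_t\to q_\infty$ and
$$V_t\to n\sqrt\Delta. \tag{22}$$

*Phase O.* Here $P=0$ and $\Delta=c_1$. Put $B_t=-\langle s,W_t\rangle=(k*\delta)_t$. By (20), $(-1)^tt^{3/2}B_t$ converges. Since $c_1\delta_t+B_t-B_{t-1}=E_t=o(t^{-3/2})$, it follows that $B_t\sim-c_1\delta_t/2$.

By (16), $\langle s,w_t\rangle=-B_t/z_t\to0$. By (6), $\|w_t\|^2=c_1+2B_t/z_t\to c_1$. Lemma 6 then gives $c_1z_t^2\sim K_0(2t)^{-3/2}$. Inserting these results and Lemma 6 into
$$C_{tt'}=c_0+\langle s,w_t+w_{t'}\rangle+\frac{\langle W_t,W_{t'}\rangle}{z_tz_{t'}}$$
proves (12).

Since $1-U\ge1-1/\rho>0$, equations (7) and (19) give $\langle w_t,(1+U)w_t\rangle=O(1/t)$. Writing $1-U=2-(1+U)$ in (11), we find
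$$2\alpha(\sigma_t^2-\sigma_\infty^2)=4\rho B_t/z_t+O(1/t)\sim-2c_1\rho\,\delta_t/z_t .$$
Together with $\lambda(t)+1-\rho=\rho\delta_t/z_{t-1}$ and (21), this proves (13).

### 4.3. The Continuous Transitions

On the O–F and F–AF lines and at the triple point, $\Delta=0$. Put $S_t=\sum_{j\le t}V_j\ge r^2$. Then
$$V_t=\|W_t\|^2/(2z_t),\qquad\delta=\kappa*V,\qquad z=\kappa*S .$$
Monotonicity gives $S_t\ge(t+1)V_t$, so $S_{t-j}/S_t\to1$ for each $j$. By dominated convergence,
$$z_t\sim S_t/\hat k(1). \tag{23}$$

The increments of $\delta$ form the sequence $\kappa*E$. Substituting $s=(1-U)s'$ in (5) and summing by parts gives
$$W_t^\perp=U^tq_0^\perp-\delta_ts'+\sum_{j\le t}(\kappa*E)_j\,U^{t-j+1}s' .$$
Since $|\kappa|*\psi\le K\psi$ and $E_0=r^2$, we deduce from (15) that
$$\|W_t^\perp+\delta_ts'\|\le K(\psi*|E|)_t. \tag{24}$$

As $\delta$ is bounded and $E$ is summable, $W_t$ is bounded. By (23), $(t+1)V_t^2\le S_tV_t\le K$. Thus $V_t=O(t^{-1/2})$ and $S_t=O(t^{1/2})$. Splitting the convolutions at $t/2$ gives
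$$(\psi*|E|)_t\le K\psi_t+V_{\lfloor t/2\rfloor},\qquad|\delta_t|\le Kt^{-3/2}S_t+KV_{\lfloor t/2\rfloor}.$$
Hence
$$\|W_t^\perp\|\le K\big(\psi_t+V_{\lfloor t/2\rfloor}\big)\to0. \tag{25}$$

*The O–F line.* Here $P=0$ and $z_t$ is bounded below, so (25) gives $V_t\le K(t^{-3/2}+V_{\lfloor t/2\rfloor}^2)$. Applying this twice improves $V_t=O(t^{-1/2})$ to $V_t=O(t^{-3/2})$. Therefore $\delta_t=O(t^{-3/2})$, and $z_t$ has a finite positive limit. Lemma 6 and (11) complete the proof of (ii), and $q_t\to s$.

*The F–AF line and the triple point.* Here $\rho=1$, and $\|W_t\|^2\to n^2$ by (25). By (23), $2V_tS_t\to\beta:=n^2\hat k(1)$. Hence $S_t^2-S_{t-1}^2\to\beta$, so that $S_t\sim\sqrt{\beta t}$ and $V_t\sim S_t/(2t)$. In particular $z_t\to\infty$ and $q_t\to s$.

In $\delta_t=\sum_j\kappa_{t-j}V_j$, the terms with $j\le t/2$ contribute $O(1/t)$. Dominated convergence for the other terms gives $\delta_t\sim V_t/\hat k(1)$. Thus $\lambda(t)=\delta_t/z_{t-1}\sim1/(2t)$.

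By (8) and the monotonicity of $\Gamma$,
$$\Gamma_t\sum_{t/2\le j\le t}z_j\le V_{\lfloor t/2\rfloor}.$$
Hence $\Gamma_t=O(t^{-2})$ and $E_t=O(t^{-3/2})$. The right side of (24) is then $O(\psi_t)=o(\delta_t)$, so $2t\,w_t^\perp\to-s'$. Finally
$$\langle s',(1-U)s'\rangle=\tfrac12g''(1)=\frac{\alpha}{(1-\alpha)^3},$$
and (11) gives (iii).

### 4.4. The Frozen Phases

In phase F we have $\Delta=0$ and $\vartheta:=\|U\|=\max\{1,a\}/\rho<1$. By (7), $z_t\Gamma_t\ge(1-\vartheta^2)V_t$, so (8) gives $V_t\le r^2\vartheta^{2t}$. Therefore
$$\|U^tq_0\|^2/z_t^2\le\|w_t\|^2\le2r^2\vartheta^{2t}/z_t .$$
Now $\|U^tq_0\|^{1/t}\to\vartheta$, and $z_t^{1/t}\to1$ by Lemma 4. Thus $q_t\to s$, and (11) gives the rate in (iv).

In phase AF we have $\Delta>0$, $n>0$ and $\|U(1-P)\|=a<1$. By Lemma 3, $q_t\to q_\infty$ exponentially fast, and by (11) the volatility decays exponentially. This completes the proof of Theorem 1. ∎

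## 5. The Phase Diagram at Finite $N$

Theorem 1 takes $N\to\infty$ first. A finite game might still leave the macroscopic trajectory at a time which grows with $N$. We show that, for the volatility and for observables at fixed lag, this happens only on the discontinuous line.

**Theorem 2.** *Suppose $(\alpha,r)$ is not on the line $\alpha=\alpha_c$, $r>r^*$. Then for each fixed $\tau\ge1$, in probability as $N\to\infty$,*
$$\sup_{t\ge0}\Big(|\lambda^N(t+1)-\lambda(t+1)|+|\sigma_{N,t}^2-\sigma_t^2|+|C^N_{t+\tau,t}-C_{t+\tau,t}|+|G^N_{t+\tau,t}-G_{t+\tau,t}|\Big)\to0 .$$

**Theorem 3.** *Let $r>r^*$ and $N^{2/3}(p/N-\alpha_c)\to x\in\mathbb R$. Let $\Lambda$ be the largest eigenvalue of $J$, and let $\Delta=r^2-r^{*2}$. For every $\varepsilon>0$ the following holds with probability tending to one.*

* *If $\Lambda<2$, then $q_t$ converges and $\sigma^2_{N,t}\to0$ as $t\to\infty$.*
* *If $\Lambda>2$, then $|\sigma_{N,t}^2-\Delta/\alpha_c|\le\varepsilon$ and $|C^N_{t+1,t}-(r^2-2\Delta)|\le\varepsilon$ for all sufficiently large $t$.*

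*Moreover, with $F_1$ the Tracy–Widom distribution function for real matrices,*
$$\mathbb P\Big(\lim_{t\to\infty}\sigma^2_{N,t}=0\Big)\to F_1\big(-(\sqrt2\,\alpha_c)^{-1/3}x\big). \tag{26}$$

At $x=0$ the limit is $F_1(0)\approx0.83$, whereas the macroscopic volatility tends to zero. The exception in Theorem 2 is therefore necessary.

### 5.1. Uniformity in Time

We apply section 3.2 to the finite game, with the deterministic $\rho$ of (10). We take $s=(\rho-M)^{-1}b$, with the inverse on the range of $J$. Vectors and operators now refer to the finite game, and its scalar quantities carry an index $N$. For the moment $(\alpha,r)$ is arbitrary.

With probability tending to one, $1-U\ge1/K$ on the range of $1-P$. This is immediate for $\rho>1$. For $\rho=1$ it follows from the limit of the smallest eigenvalue of $X^TX$. On this event $P$ is a fixed continuous function of $M$, and $s$ is such a function applied to $b$. By Lemma 1, the numbers $\Delta_N$, $n_N$, $\Gamma_T^N$ and $V_T^N$ tend to their macroscopic values for each $T$. Also $Ps=Pe=0$ and $\|U\|\le1+o(1)$.

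Write $Y_t\approx Y'_t$ if for every $\varepsilon>0$ there is a $T$ such that $\mathbb P(\sup_{t\ge T}|Y_t-Y_t'|>\varepsilon)\to0$ as $N\to\infty$. By Lemma 2, for all $t\ge T$,
$$\langle w_t,|1-U^2|w_t\rangle+r^2(1-\rho^N_{t+1}/\rho)^2\le2\Gamma_T^N+2(\|U\|^2-1)_+(r+\|s\|)^2 .$$
The right side tends to $2\Gamma_T$, which is small for large $T$ by Lemma 4. Hence
$$\rho^N_t\approx\rho,\qquad\|(1+U)w_t^\perp\|\approx0 .$$

Let $Q_\eta$ be the spectral projection onto $|1+U|\le\eta$. For $u\in\{s,e\}$,
$$|\langle u,w_t\rangle|\le\|Q_\eta u\|\,\|w_t\|+\eta^{-1}\|u\|\,\|(1+U)w_t^\perp\| .$$
Since $\nu$ has no atoms, Lemma 1 makes the first term small for small $\eta$ and large $N$. Thus $\langle s,w_t\rangle\approx0$ and $\langle e,w_t\rangle\approx0$. As $\langle e,s\rangle\to0$, the last bracket in (2) is $\approx0$.

Next, $w_{t+1}-Uw_t=(1-\rho^N_{t+1}/\rho)q_{t+1}$, and so $\|w_{t+\tau}-Pw_t-(-1)^\tau w_t^\perp\|\approx0$. Using (6), (2) and the expansion that gave (11), we arrive at
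$$\begin{aligned}\|Pw_t\|^2+\|w_t^\perp\|^2&\approx\Delta,\\ C^N_{t+\tau,t}&\approx r^2-\big(1-(-1)^\tau\big)\|w_t^\perp\|^2,\\ \sigma_{N,t}^2&\approx\sigma_\infty^2+(\rho/\alpha)\big(\|w_t^\perp\|^2-c_1\big).\end{aligned} \tag{27}$$

*Proof of Theorem 2.* Off the O–AF line we have $\|w_t^\perp\|^2\approx c_1$, by the following cases.

* If $\rho>1$, then $P=0$ and $\Delta=c_1$, so the first line of (27) applies.
* If $\rho=1$ and $\Delta=0$, the same line gives $\|w_t\|\approx0$.
* If $\rho=1$ and $a<1$, then $1+U$ is bounded below by a positive constant with probability tending to one, so $\|w_t^\perp\|\approx0$.

By (27) and (4), all four observables are therefore close to the limits in Theorem 1, uniformly for $t\ge T$, once $T$ is large. So are their macroscopic counterparts. Lemma 1 covers the times $t<T$. ∎

### 5.2. Rounding of the Discontinuous Transition

We now prove Theorem 3. Here $\rho=1$ and $U=M$. Let $m_1\le m_2\le\dots$ be the eigenvalues of $M$, with orthonormal eigenvectors $v_j$, so that $m_1=1-\Lambda$. We use two results of Pillai and Yin [18, Corollary 1.2 and Theorem 3.3].

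First, the variable
$$\frac{N\Lambda-(\sqrt N+\sqrt p)^2}{(\sqrt N+\sqrt p)(N^{-1/2}+p^{-1/2})^{1/3}}$$
converges in law to a variable $\mathcal T$ with distribution function $F_1$. Since $1+\sqrt{\alpha_c}=\sqrt2$, this means that, in law,
$$N^{2/3}(\Lambda-2)\to\sqrt2\,\alpha_c^{-1/2}x+2^{2/3}\alpha_c^{-1/6}\,\mathcal T. \tag{28}$$
Hence $\mathbb P(\Lambda<2)$ tends to the right side of (26), and $\mathbb P(\Lambda=2)\to0$. It suffices to prove the two alternatives.

Second, for any $\varepsilon>0$ and with probability tending to one, all eigenvalues of $X^TX$ lie within $N^{\varepsilon-2/3}$ of the corresponding quantiles of the Marchenko–Pastur law with ratio $p/N$. That law has a square-root edge, so with probability tending to one
$$\#\{j:m_j\le-1+\eta\}\le KN\eta^{3/2}+N^{1/100}\qquad(0\le\eta\le1). \tag{29}$$

*Freezing.* If $\Lambda<2$, then $\|U(1-P)\|<1$, and Lemma 3 gives $q_t\to q_\infty$. Since $X$ has rank $p$, we have $X^Tq_\infty=X^Ts=-y$. All the bids $A_t^\mu$ therefore tend to zero.

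*Escape.* Suppose that $\Gamma_T^N<0$ for some $T$. We have $0<V_t^N\le2r^2z_t^N$, so Lemma 2 gives
$$V_{t+1}^N\ge\Big(1+\frac{|\Gamma_T^N|}{2r^2}\Big)V_t^N\qquad(t\ge T).$$
Thus $z_t^N\to\infty$ and $Pw_t=Pq_0/z_t^N\to0$. The second alternative then follows from (27).

It remains to show that the event
$$\mathcal B=\{\Lambda>2\text{ and }\Gamma_t^N\ge0\text{ for all }t\}$$
has probability tending to zero. We show that it forces an unlikely relation between $\langle v_1,q_0\rangle$ and $\langle v_1,s\rangle$.

*Step 1: an exact relation.* On $\mathcal B$ the sequence $V_t^N$ is non-increasing. Since $\Delta_Nz_t^N\le2V_t^N$, both $z_t^N$ and $W_t$ are bounded. Their generating functions are thus analytic for $|\zeta|<1$, and (5) gives $(1-\zeta M)\hat W=q_0-\hat\delta^Ns$. Taking the $v_1$ component at $\zeta=1/m_1$, we get
$$\langle v_1,q_0\rangle=D_N\langle v_1,s\rangle,\qquad D_N=\hat\delta^N(1/m_1). \tag{30}$$
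For $|u|>1$ outside the spectrum of $M$, the definition of $V$ gives
$$\Phi_N(u)\,\hat\delta^N(1/u)=\hat E^N(1/u)+\Psi_N(u), \tag{31}$$
where
$$\Phi_N(u)=\Delta_N+(u-1)\langle s,(u-M)^{-1}s\rangle,\qquad\Psi_N(u)=(u-1)\langle s,(u-M)^{-1}q_0\rangle .$$

By (9), on $\mathcal B$ we have $\sum_{t>T}|E_t^N|\le V_T^N-n_N\sqrt{\Delta_N}$. The right side tends to $V_T-n\sqrt\Delta$, which is small for large $T$ by (22). Since also $E^N_t\to E_t$ for each $t$,
$$\mathbf 1_{\mathcal B}\sup_{|\zeta|\le1}|\hat E^N(\zeta)-\hat E(\zeta)|\to0. \tag{32}$$

*Step 2: the limit of $D_N$.* We evaluate (31) on a small circle around $m_1$. By (28), after discarding an event of vanishing probability, we may assume that $3N^{-0.7}<\Lambda-2<N^{-1/2}$. We may also assume (29), and that $X^TX\ge1/K$. These conditions involve only the eigenvalues.

At most $N^{1/100}$ eigenvalues of $M$ lie below $-1$. We can therefore choose, as a function of the eigenvalues, a circle $\mathcal C$ with centre $m_1$ and radius in $[N^{-0.7},2N^{-0.7}]$ whose distance $d_j$ from each $m_j$ is at least $N^{-3/4}$. It bounds a disc contained in $\operatorname{Re}u<-1$, so also $d_j\ge1+m_j$. Summing (29) over dyadic scales gives, for fixed $0<\eta\le1$,
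$$\frac1N\sum_{m_j\le-1+\eta}\frac1{d_j}\le K\sqrt\eta+o(1),\qquad\frac1{N^2}\sum_j\frac1{d_j^2}\le KN^{-1/4}. \tag{33}$$
The second bound follows from the first with $\eta=1$ and from $d_j\ge N^{-3/4}$.

By (3), $\mathbb E[\langle v_j,s\rangle^2\mid\xi]\le K/N$. The supremum over $\mathcal C$ of the contribution to $\Phi_N$ from the eigenvalues $m_j\le-1+\eta$ therefore has conditional mean at most $K\sqrt\eta+o(1)$. Lemma 1, with a continuous cutoff, applies to the other eigenvalues, because $\mathcal C$ shrinks to the point $-1$. Letting $\eta\downarrow0$, we obtain $\Phi_N\to\Phi(-1)>0$ uniformly on $\mathcal C$.

The law of $M$ is invariant under conjugation by signed permutation matrices. The conditional mean of $|u-M|^{-2}$ given the eigenvalues is thus a multiple of the identity. With (3) and (33) this gives, for $u\in\mathcal C$,
$$\mathbb E\big[|\Psi_N(u)|^2\,\big|\,m_1,\dots,m_N\big]\le\frac K{N^2}\sum_j\frac1{d_j^2}\to0 .$$
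So the average of $|\Psi_N|$ over $\mathcal C$ tends to zero.

On $\mathcal B$ the function $\hat\delta^N(1/u)$ is analytic on and inside $\mathcal C$, and $D_N$ is its average over $\mathcal C$. By (31) and (32), for every $\varepsilon>0$,
$$\mathbb P\big(\mathcal B\cap\{|D_N/D-1|>\varepsilon\}\big)\to0. \tag{34}$$
Here $D=\hat E(-1)/\Phi(-1)$ is the deterministic constant of (21), and it is positive.

*Step 3: the relation is unlikely.* Condition on $\xi$. This fixes $\langle v_1,q_0\rangle$. The variable $Y=\sqrt{N\Lambda}\,\langle v_1,s\rangle$ is the Euclidean product of $y$ with a fixed unit vector. It is thus a sum of independent signs, with coefficients of size at most $\sqrt{2/N}$ and total variance tending to one. By the Berry–Esseen theorem its conditional distribution function tends uniformly to the standard normal one.

For $\varepsilon\le\frac12$, relation (30) and $|D_N/D-1|\le\varepsilon$ confine $Y$ to the interval with endpoints $Y_0/(1\pm\varepsilon)$, where $Y_0$ is determined by $\xi$. This interval has normal probability at most $K\varepsilon$, whatever the value of $Y_0$. With (34) we conclude that $\limsup\mathbb P(\mathcal B)\le K\varepsilon$. Since $\varepsilon$ is arbitrary, Theorem 3 follows. ∎

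## 6. Conclusions

We have derived the phase diagram of the spherical MG from its update rule, for initial conditions independent of the strategies. The limiting normalisation factor is the largest of three numbers, set by the upper spectral edge of the couplings, by the random field, and by the zero modes. Each of them gives one phase.

The time-translation invariant solution of [3] is correct at fixed lag, but in the oscillating phase it is incomplete. The alternating part of the infinite system keeps drifting towards the spectral edge. It decorrelates on time scales proportional to its age, and its overlap with the frozen part makes the volatility relax as $(-1)^tt^{-3/4}$.

In the finite game, the volatility and the fixed-lag order parameters follow the macroscopic solution for all time, except on the discontinuous line. Near that line the largest eigenvalue of the couplings decides between freezing and oscillation.

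We have proved the ageing law only with $N\to\infty$ taken first. By analogy with [11] one expects it to be cut off at times of order $N^{2/3}$, and this crossover remains open. We have also not determined the exact exponential rate in phase AF.

## References

[1] D. Challet and Y.-C. Zhang, *Physica A* **246** (1997) 407.

[2] J. A. F. Heimel and A. C. C. Coolen, *Phys. Rev. E* **63** (2001) 056121.

[3] T. Galla, A. C. C. Coolen and D. Sherrington, Dynamics of a spherical minority game, arXiv:cond-mat/0303615.

[4] T. Galla and D. Sherrington, Stationary states of a spherical Minority Game with ergodicity breaking, arXiv:cond-mat/0508413.

[5] P. Papadopoulos and A. C. C. Coolen, Market response to external events and interventions in spherical minority games, arXiv:0805.0746.

[6] A. J. Bladon and T. Galla, Spherical grand-canonical minority games with and without score discounting, arXiv:0810.1191.

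[7] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, Rigorous asymptotics for first-order algorithms through the dynamical cavity method, arXiv:2603.14573.

[8] L. F. Cugliandolo and D. S. Dean, Full dynamical solution for a spherical spin-glass model, *J. Phys. A* **28** (1995) 4213.

[9] G. Ben Arous, A. Dembo and A. Guionnet, Aging of spherical spin glasses, *Probab. Theory Relat. Fields* **120** (2001) 1.

[10] L. F. Cugliandolo and D. S. Dean, On the dynamics of a spherical spin-glass in a magnetic field, *J. Phys. A* **28** (1995) L453.

[11] Y. V. Fyodorov, A. Perret and G. Schehr, Large time zero temperature dynamics of the spherical $p=2$-spin glass model of finite size, arXiv:1507.08520.

[12] C. M. Marcus and R. M. Westervelt, Dynamics of iterated-map neural networks, *Phys. Rev. A* **40** (1989) 501.

[13] A. Beck and Y. Vaisbourd, Globally solving the trust region subproblem using simple first-order methods, *SIAM J. Optim.* **28** (2018) 1951.

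[14] S. N. Majumdar and G. Schehr, Top eigenvalue of a random matrix: large deviations and third order phase transition, *J. Stat. Mech.* (2014) P01012.

[15] Z. D. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edn (Springer, 2010).

[16] Z. D. Bai, B. Q. Miao and G. M. Pan, On asymptotics of eigenvectors of large sample covariance matrix, *Ann. Probab.* **35** (2007) 1532.

[17] P. Flajolet and A. Odlyzko, Singularity analysis of generating functions, *SIAM J. Discrete Math.* **3** (1990) 216.

[18] N. S. Pillai and J. Yin, Universality of covariance matrices, *Ann. Appl. Probab.* **24** (2014) 935.
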